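# From Statistical Transportability to Near-Optimal Learning from Partial Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical transportability determines when a predictor $P^*(\mathbf y\mid\mathbf x)$ for a new domain can be recovered from a source distribution and from measurements of a subset $\mathbf W$ of the target variables. It does not say how many measurements are needed, and the savings from recording fewer variables might be lost by having to sample many more units. In this paper, we show that, in the minimax sense, they are not. Consider any pair of causal diagrams over finite variables, with arbitrary latent confounding, and any $\mathbf W$ that meets a graphical condition for transportability. At any fixed small accuracy, the number of target samples needed equals a number $\kappa$, up to factors polylogarithmic in the domain sizes. This number does not depend on $\mathbf W$ and is computed by minimum cuts. The result holds even when neither features nor labels are recorded and the distribution of the features is unknown and unidentifiable. It fails when the measurements are split between two studies. Finally, we determine the size of the trial needed to evaluate a stochastic plan whose effect is not identifiable.

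## 1 Introduction

A predictor learned in one environment is often needed in another, where data is expensive. The expense has two parts: the variables recorded on each unit, and the number of units. Causal knowledge can reduce the first, because mechanisms that have not changed need not be measured again. Pearl and Bareinboim [2011] formalized this idea as *statistical transportability*. Correa and Bareinboim [2019] (CB, for short) developed a factorization and an algorithm for it, and connected it with the identification of dynamic plans.

This theory takes the target distribution $P^*(\mathbf w)$ as known, so it leaves the second cost open. Finite-sample results exist for related tasks. Upper bounds in terms of the sizes of conditional probability tables are known for Bayesian networks [Dasgupta, 1997; Brustle *et al.*, 2019], for identifiable causal effects [Bhattacharyya *et al.*, 2021], and for transport without confounders from fully recorded target units [Jalaldoust and Bareinboim, 2025]. The value of labeled target data has been analyzed in linear models [Ha and Chen, 2025; Kostin *et al.*, 2026].

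These results do not tell us whether a transportable relation can be learned as cheaply from $\mathbf W$ as from all the variables. There is reason for doubt, since an unknown high-dimensional nuisance can make even an identified mean impossible to estimate from a moderate sample [Robins and Ritov, 1997]. The following example shows the difficulty.

**Example 1.** A hospital stores each patient's record ($X$), the physician on duty ($H$), a triage score ($S$), the treatment ($A$), and a binary outcome ($Y$). The edges are $X,H\to S$; $S,H\to A$; and $X,H,A\to Y$. The variables $X,H$ take $N$ values each, and $S,A$ take $k\ll N$ values. A second hospital needs $P^*(y\mid x)$. Its patients ($X$) differ in an unknown way, and so does one other mechanism:

- **C1** the staff roster ($H$),
- **C2** the choice of treatment ($A$), or
- **C3** the triage procedure ($S$).

In case C2, the query is transportable from treatment logs containing only $\mathbf W=\{H,S,A\}$. The transport formula uses the table $P^*(a\mid s,h)$, which has $Nk^2$ entries. Candidate predictors cannot be scored on the logs, which contain neither $X$ nor $Y$. Imputing these variables would require $P^*(x)$, which the logs need not identify. We will show that, up to polylogarithmic factors, $k$ log entries nevertheless suffice, and that order $k$ are needed even with complete records. The corresponding numbers are $1$ in case C1 and $N$ in case C3.

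The purpose of this paper is to give such an answer for every instance of statistical transportability. In Sec. 3, we define the width $\kappa$ of an instance and show that the part of the target relevant to the query can be described with about $\kappa$ bits. In Sec. 4, we construct tests on $\mathbf W$ that compare candidate targets regardless of the nuisance. We then prove that the sample complexity is zero, infinite, or about $\kappa$, with a graphical criterion for each case. In Sec. 5, we apply this result to dynamic plans. Proofs are in the appendices.

## 2 Preliminaries

We work with structural causal models (SCMs) [Pearl, 2000] over $\mathbf V=\{V_1,\dots,V_m\}$, where $V_i$ takes $k_i\ge2$ values. Write $k(\mathbf S)=\prod_{V_i\in\mathbf S}k_i$ and $K=k(\mathbf V)$. An SCM is *compatible* with an acyclic diagram if each $V_i$ is a function $f_i$ of its parents and of exogenous variables, the exogenous variables are mutually independent, and any two variables that read a common one are joined by a bidirected edge. Exogenous domains are unrestricted.

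An instance specifies source and target diagrams $\mathcal G,\mathcal G^*$ and the set $\mathbf T$ of variables whose mechanisms may change. The diagrams agree on directed edges into $\mathbf V\setminus\mathbf T$ and on bidirected edges within $\mathbf V\setminus\mathbf T$. A subset $\mathbf T_0\subseteq\mathbf T$, needed only in Sec. 5, consists of *planned* variables. These have no bidirected edges in $\mathcal G^*$, and their target tables (the *plan*) are known.

**Definition 1 (Admissible Pair).** SCMs $M,M^*$ with distributions $P,P^*$ form an admissible pair if they are compatible with $\mathcal G,\mathcal G^*$, have the same exogenous distribution, satisfy $f_i=f_i^*$ for $V_i\notin\mathbf T$, and $P(\mathbf v)>0$.

A change in an exogenous variable read only by members of $\mathbf T$ can be absorbed into their functions.

Following CB, $\mathcal G_{[\mathbf C]}$ is an induced subgraph, $\mathcal G_{\underline{\mathbf S}}$ lacks the directed edges leaving $\mathbf S$, and $An(\mathbf C)$ includes $\mathbf C$. A *c-component* is a maximal set connected by bidirected edges. The *c-factor* $Q[\mathbf C]$ is the distribution of $\mathbf C$ when all other variables are held fixed. Given a topological order, $\mathbf s^{<i}$ lists the values of the members of $\mathbf S$ that precede $S_i$. We use CB's decomposition in the following form.

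**Lemma 1 (C\*-Decomposition).** *Consider an SCM with diagram $\mathcal H$, and let $\mathbf D$ be a union of connected components of $\mathcal H_{\underline{\mathbf S}}$. The joint distribution is $Q[\mathbf D]\,Q[\mathbf D^c]$, the second factor does not involve $\mathbf D\setminus\mathbf S$, and*
$$\sum_{\mathbf d\setminus\mathbf s}Q[\mathbf D]=\prod_{S_i\in\mathbf D\cap\mathbf S}q_i(s_i\mid\mathbf s^{<i})$$
*for conditional distributions $q_i$ determined by $Q[\mathbf D]$.*

Indeed, $\mathbf D$ and $\mathbf D^c$ share no exogenous variable, and every edge between them starts in $\mathbf S$. The product is the chain rule for $\mathbf D\cap\mathbf S$ with the outside parents held fixed, since later parents do not affect earlier variables.

We write $\mathrm{TV}$ for total variation distance. The positive constants $c,C,\epsilon_0$, and those implicit in $O(\cdot)$, depend only on $m$.

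## 3 Compression of Non-Markovian Models

We first separate the part of the target that affects the query from the part that does not. Let $\mathbf Z=\mathbf X\cup\mathbf Y$ and $\mathbf A=An(\mathbf Z)_{\mathcal G^*}$. Let $\mathbf B$ be the union of the connected components of $\mathcal G^*_{[\mathbf A]\underline{\mathbf X}}$ that meet $\mathbf Y$, and let $\mathbf X_0=\mathbf X\setminus\mathbf B$.

**Definition 2 (Exposure).** A c-component $\mathbf C$ of $\mathcal G^*_{[\mathbf A]}$ is *exposed* if either

- it meets $\mathbf T\setminus\mathbf T_0$, or
- it is disjoint from $\mathbf T$, and some $\mathbf F\supsetneq\mathbf C$ is connected by bidirected edges in $\mathcal G$ and satisfies $\mathbf F=An(\mathbf C)_{\mathcal G_{[\mathbf F]}}$.

Let $\mathbf E$ be the union of the exposed c-components contained in $\mathbf B$.

The second case is a hedge [Shpitser and Pearl, 2006]. When no such $\mathbf F$ exists, the procedure *Identify* computes $Q[\mathbf C]$ from a positive $P(\mathbf v)$ [Tian and Pearl, 2002; Huang and Valtorta, 2006]. Hence $Q^*[\mathbf C]$ is known from the source or the plan whenever $\mathbf C$ is not exposed.

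**Query Decomposition.** Fix $P(\mathbf v)$, the plan, and a topological order of $\mathcal G^*$. A *nuisance* is any product of conditional distributions
$$g(\mathbf x)=\prod_{X_j\in\mathbf X_0}g_j(x_j\mid\mathbf x^{<j}).$$
Lemma 1, applied to $\mathbf A\setminus\mathbf B$, gives $P^*(\mathbf b,\mathbf x_0)=g(\mathbf x)Q^*[\mathbf B]$ for some nuisance $g$.

A *fragment* $\theta$ consists of mechanisms and exogenous distributions for $\mathbf B$ that are compatible with $\mathcal G^*$. After merging, we may assume one exogenous variable per bidirected clique, singletons included. We may also assume that each takes values in $\{1,\dots,K+1\}$. This is because a c-factor is a point of $\mathbb R^K$ and an average over any one exogenous variable, so Carathéodory's theorem applies to these variables in turn [Rosset *et al.*, 2018].

For each unexposed c-component in $\mathbf B$, fix one such realization of its known c-factor. Let $\Theta$ be the set of fragments that use these realizations. Each pair $(\theta,g)$ defines an SCM on $\mathbf B\cup\mathbf X_0$, with
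$$P_{\theta,g}(\mathbf z)=g(\mathbf x)\,\Gamma_\theta(\mathbf z),\qquad \Gamma_\theta=\sum_{\mathbf b\setminus\mathbf z}Q_\theta[\mathbf B],\qquad \rho_\theta(\mathbf x)=\sum_{\mathbf y}\Gamma_\theta(\mathbf z).\tag{1}$$
The target distribution of $\mathbf B\cup\mathbf X_0$ equals $P_{\theta,g}$ for some $\theta\in\Theta$ and some $g$. The query is then $\Gamma_\theta/\rho_\theta$.

**Measuring Complexity in the Causal Graph.** We adapt trek separation, which Sullivant *et al.* [2010] introduced to describe ranks of covariance submatrices in Gaussian models.

**Definition 3 (Width).** A *trek* from $V$ to $\mathbf Z$ is a pair of directed paths in $\mathcal G^*$, each possibly a single vertex. The left path ends at $V$, the right path ends in $\mathbf Z$, and their first vertices coincide or are joined by a bidirected edge. A pair of sets $(\mathbf L,\mathbf R)$ with $V\notin\mathbf L$ is a *cut* if every trek meets $\mathbf L$ on its left path or $\mathbf R$ on its right path. Define
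$$\kappa(V)=\min_{\text{cuts}}k(\mathbf L)\,k(\mathbf R),\qquad \kappa=\max_{V\in\mathbf E}\kappa(V).$$

One minimum-cut computation per variable gives $\kappa$ (Appendix C).

**Example 2.** In case C2 of Example 1, $\mathbf X_0=\{X\}$ and $\mathbf E=\{A\}$. The pair $(\{S\},\{Y\})$ is a cut. The treks $(X\to S\to A;\ X)$ and $(A;\ A\to Y)$ show that no cut is cheaper, so $\kappa=2k$. In cases C1 and C3, the cuts $(\emptyset,\{Y\})$ and $(\{X\},\{Y\})$ are optimal, giving $\kappa=2$ and $\kappa=2N$.

A *test* is a function $\psi$ of $\mathbf B\cup\mathbf X_0$ with $|\psi|\le m+1$. To track its mean, append a binary variable $I$ that equals 1 with probability $\frac12+\frac{\psi}{2m+2}$, and set
$$d_\psi(\theta,\theta')=\sup_g\big\|P_{\theta,g}(\mathbf Z,I)-P_{\theta',g}(\mathbf Z,I)\big\|_1 .$$

**Lemma 2 (Compression).** *Let $\mathbf E\neq\emptyset$ and $0<\delta<1/2$. For every test $\psi$ there is a set $\Theta_\psi\subseteq\Theta$ such that every fragment is within $d_\psi$-distance $\delta$ of $\Theta_\psi$, and*
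$$\ln|\Theta_\psi|\le b:=C\kappa\,\delta^{-2}\log^C(K/\delta).$$

In words, about $\kappa$ bits capture what the unknown mechanisms do to the query and to any one chosen test, simultaneously for all nuisances.

## 4 Transporting Probabilistic Relations from Finite Samples

We now state the task and the condition on the recorded variables.

**Definition 4 (Sample Complexity of Transport).** A learner receives $P(\mathbf v)$, the plan, and $n$ independent draws from $P^*(\mathbf w)$. It returns a conditional distribution $\hat p$, whose loss is
$$\sum_{\mathbf x}P^*(\mathbf x)\,\mathrm{TV}\big(\hat p(\cdot\mid\mathbf x),P^*(\cdot\mid\mathbf x)\big).$$
Let $n_{\mathbf W}(\epsilon)$ be the least $n$ for which some learner has expected loss at most $\epsilon$ on every admissible pair. The query is *transportable over* $\mathbf W$ if $P(\mathbf v)$, the plan, and $P^*(\mathbf w)$ determine it among admissible pairs with $P^*>0$.

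**Definition 5 (Screening).** Let $\mathbf D$ be the union of the connected components of $\mathcal G^*_{[\mathbf A]\underline{\mathbf W}}$ that meet $\mathbf E$. We say that $\mathbf W$ *screens* the query if $\mathbf D\cap\mathbf Z\subseteq\mathbf W$.

In the three cases of Example 1, the sets $\{H\}$, $\{H,S,A\}$, and $\{X,H,S\}$ screen the query, respectively.

Suppose that $\mathbf E\ne\emptyset$ and that $\mathbf W$ screens. Discard any recorded variable outside $\mathbf B\cup\mathbf X_0$. Lemma 2 supplies a short list of candidate answers, but it does not say how to choose among them without observing $\mathbf Z$. For this we translate a disagreement about $\mathbf Z$ into a disagreement about $\mathbf W$. The translation is explicit when the nuisances are given.

**Lemma 3 (Witness).** *For every function $\phi$ of $\mathbf Z$ with values in $[0,1]$ and all nuisances $h,h'$, there is a test $\psi=\psi[\phi,h,h']$ depending only on $\mathbf W$ such that, for all $\theta,\theta'\in\Theta$,*
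$$\mathbb E_{\theta,h}\phi-\mathbb E_{\theta',h}\phi\ \le\ \mathbb E_{\theta,h}\psi-\mathbb E_{\theta',h'}\psi .\tag{2}$$

There can be far too many nuisances to estimate the means of all these tests. We therefore generate a short sequence of surrogate nuisances with a no-regret algorithm and average their witnesses. By Lemma 2, each round needs only $O(b)$ bits of information about $\theta$ and $\theta'$. The regret bound makes the average valid for all nuisances, including the true one.

**Lemma 4 (Nuisance-Free Tests).** *There is a set $\Psi$ of tests depending only on $\mathbf W$, with $\ln|\Psi|\le C\kappa\,\delta^{-4}\log^C(K/\delta)$, that has the following property. For all $\theta,\theta'\in\Theta$, some $\psi\in\Psi$ satisfies, for all nuisances $g,g'$,*
$$\mathrm{TV}\big(P_{\theta,g}(\mathbf Z),P_{\theta',g}(\mathbf Z)\big)\ \le\ \mathbb E_{\theta,g}\psi-\mathbb E_{\theta',g'}\psi+C\delta.\tag{3}$$

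Replacing a complex object by a boosted surrogate is the idea behind the regularity lemma of Trevisan *et al.* [2009], and Kim *et al.* [2022] use a related idea under covariate shift. Given Lemma 4, the learner in Alg. 1 is a minimum-distance estimator in the manner of Yatracos [1985].

> **Algorithm 1** Learn$(\mathcal G,\mathcal G^*,\mathbf Y,\mathbf X,\mathbf W,\delta)$
>
> **Input:** $P(\mathbf v)$, the plan, and target samples $\mathbf w^1,\dots,\mathbf w^n$.
> **Output:** An estimate of $P^*(\mathbf y\mid\mathbf x)$, or Fail.
>
> 1. If $\mathbf E=\emptyset$, return $\Gamma_\theta/\rho_\theta$ for the only $\theta\in\Theta$.
> 2. If $\mathbf W$ does not screen the query, return Fail.
> 3. Choose $(\theta',g')$ minimizing $\max_{\psi\in\Psi}\big|\mathbb E_{\theta',g'}\psi-\frac1n\sum_t\psi(\mathbf w^t)\big|$ to within $\delta$.
> 4. Return $\Gamma_{\theta'}/\rho_{\theta'}$, taken to be uniform where $\rho_{\theta'}=0$.

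Our main result shows that no other learner, and no larger set of measurements, does substantially better.

**Theorem 1 (Completeness and Sample Complexity).** *For every instance, every $\mathbf W\subseteq\mathbf V$, and every $0<\epsilon\le\epsilon_0$:*

1. *If $\mathbf E=\emptyset$, then $n_{\mathbf W}(\epsilon)=0$.*
2. *If $\mathbf E\neq\emptyset$ and $\mathbf W$ screens the query, then the query is transportable over $\mathbf W$, and*
$$\frac{c\,\kappa}{\epsilon^{2}}\ \le\ n_{\mathbf V}(\epsilon)\ \le\ n_{\mathbf W}(\epsilon)\ \le\ \frac{C\,\kappa}{\epsilon^{6}}\log^C\frac K\epsilon .$$
*The lower bound holds for positive targets, even if $P^*(\mathbf x)$ is given to the learner.*
3. *If $\mathbf W$ does not screen the query and all $k_i\ge8$, then the query is not transportable over $\mathbf W$, and $n_{\mathbf W}(\epsilon)=\infty$.*

**Corollary 1.** *Let all $k_i\ge8$ and $\epsilon\le\epsilon_0$. If the query is transportable over $\mathbf W$, then $n_{\mathbf W}(\epsilon)\le C\epsilon^{-4}\log^C(K/\epsilon)\,n_{\mathbf V}(\epsilon)$.*

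In words, the choice of measurements decides whether the query can be learned. At fixed accuracy it has only a polylogarithmic effect on the number of units required.

The qualitative part of Thm. 1 concerns the question treated in CB's Thm. 2. We prove it directly because, as printed, their Alg. 2 accepts $\mathbf W=\{Y\}$ for the query $P^*(y\mid x)$ in $X\to Y$ with $\mathbf T=\{Y\}$.

The next two examples mark the limits of Corollary 1.

**Example 3 (Two studies).** Let $X\to H\to Y$ and $\mathbf T=\mathbf V$, where $X,Y$ are signs and $H$ takes $N$ values. Then $\kappa\le4$, and separate studies of $(X,H)$ and $(H,Y)$ identify $P^*(y\mid x)$. Let $H$ be uniform, $X=\sigma(H)$ for a uniformly random sign function $\sigma$, and $Y=\omega\sigma(H)$ with $\omega=\pm1$. Unless some value of $H$ occurs in both studies, the data has the same distribution for both values of $\omega$. Hence $\Omega(\sqrt N)$ samples are needed, whereas one complete study needs $O(1)$ at fixed accuracy.

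**Example 4 (Accuracy).** Let $H\to Y\leftarrow X$ with $\mathbf T=\{H\}$ and $Y=\pm1$. If $H$ is recorded, averaging $P(y\mid x,H)$ over $O(\epsilon^{-2})$ units suffices. For $\mathbf W=\{X,Y\}$, we adapt the lower bound for convex aggregation [Tsybakov, 2003]. Let $X$ be uniform on $\{\pm1\}^s$ and $\mathbb E[Y\mid x,H=(i,\sigma)]=\sigma x_i/2$. In the target, let $H$ be uniform on $\{(i,\omega_i):i\le s\}$, where $\omega$ ranges over a binary code of size $e^{s/8}$ and distance $s/4$. The queries are $\Omega(s^{-1/2})$ apart by Khintchine's inequality, while the divergence per sample is $O(1/s)$. Fano's inequality gives $n=\Omega(s^2)=\Omega(\epsilon^{-4})$. Thus the factor in Corollary 1 cannot be replaced by a constant.

## 5 Evaluating Dynamic Plans

As CB observed, the effect of a stochastic plan is a target marginal $P^*(\mathbf y)$, with $\mathbf T=\mathbf T_0$ the intervened variables. When this effect is not identifiable, one can run a trial of the plan. Thm. 1 says what the trial must record and how large it must be.

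**Corollary 2.** *Consider the plans compatible with $\mathcal G^*$. Their effects are all identifiable from $P(\mathbf v)$ if and only if $\mathbf E=\emptyset$. Otherwise, for every screening set $\mathbf W$ and $\epsilon\le\epsilon_0$, the worst-case size of a trial recording $\mathbf W$ lies between $c\kappa\epsilon^{-2}$ and $C\kappa\epsilon^{-4}\log^C(K/\epsilon)$.*

The first statement recovers the criterion of Tian [2008] and CB. The exponent of $\epsilon$ improves because $\mathbf X=\emptyset$ leaves only one nuisance, so one round suffices in the proof of Lemma 4.

**Example 5.** Consider a two-stage treatment in the style of Pearl and Robins [1995], with edges $A_1\to H\to A_2\to S$, $A_1\to A_2$, $A_1\to S$, and $A_1\leftrightarrow H\leftrightarrow S$. Add long-term outcomes $Y_1,\dots,Y_d$, $d\ge2$, each having $A_1$, $S$, and the earlier outcomes as parents. All variables take $k$ values, and the plan sets $A_1$ and $A_2$.

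If the plan ignores $H$, then $\mathbf E=\emptyset$. If $A_2$ responds to $H$, then $\mathbf E=\{H,S\}$, because of the hedge $\{A_1,H,S\}$. The cut $(\emptyset,\{A_1,S\})$ and the treks $(S;\,S\to Y_1)$ and $(A_1\to S;\,A_1\to Y_2)$ give $\kappa=k^2$. A short trial recording $\{A_1,H,A_2,S\}$ therefore needs about $k^2$ subjects, although its table has $k^4$ cells. Waiting for the long-term outcomes would not improve this order.

## 6 Conclusions

We determined the number of target samples needed for statistical transportability at fixed accuracy, up to polylogarithmic factors (Thm. 1). It is the same for every screening set of measurements, and it also gives the size of trials of non-identifiable plans (Cor. 2).

The bounds are worst-case over admissible pairs, treat the source distribution as known, and have constants that grow rapidly with the number of variables. The width and the screening condition can be computed in polynomial time, but Alg. 1 is not efficient. The exact dependence on $\epsilon$, finite source samples, and designs with several studies remain open.

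## References

[Ahlswede *et al.*, 2000] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. *IEEE Trans. Information Theory*, 46(4), 2000.

[Bhattacharyya *et al.*, 2021] A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712.

[Brustle *et al.*, 2019] J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. arXiv:1911.02146.

[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Correa and Bareinboim, 2019] J. D. Correa and E. Bareinboim. From statistical transportability to estimating the effect of stochastic interventions. In *IJCAI*, 2019.

[Dasgupta, 1997] S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 29, 1997.

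[Evans, 2018] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

[Even-Dar *et al.*, 2009] E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

[Ha and Chen, 2025] W. Ha and Y. Chen. When few labeled target data suffice: A theory of semi-supervised domain adaptation via fine-tuning from multiple adaptive starts. arXiv:2507.14661.

[Haji-Ali *et al.*, 2016] A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: When sparsity meets sampling. *Numerische Mathematik*, 132, 2016.

[Huang and Valtorta, 2006] Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006.

[Jalaldoust and Bareinboim, 2025] K. Jalaldoust and E. Bareinboim. Adapting, fast and slow: On few-shot transportability of compositions. arXiv:2512.22777.

[Kim *et al.*, 2022] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 119(4), 2022.

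[Koetter and Médard, 2003] R. Koetter and M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Networking*, 11(5), 2003.

[Kostin *et al.*, 2026] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.

[Pearl, 2000] J. Pearl. *Causality*. Cambridge University Press, 2000.

[Pearl and Bareinboim, 2011] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. In *AAAI*, 2011.

[Pearl and Robins, 1995] J. Pearl and J. M. Robins. Probabilistic evaluation of sequential plans from causal models with hidden variables. In *UAI*, 1995.

[Robins and Ritov, 1997] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

[Rosset *et al.*, 2018] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

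[Shpitser and Pearl, 2006] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[Sullivant *et al.*, 2010] S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3), 2010.

[Tian, 2008] J. Tian. Identifying dynamic sequential plans. In *UAI*, 2008.

[Tian and Pearl, 2002] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

[Trevisan *et al.*, 2009] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[Tsybakov, 2003] A. B. Tsybakov. Optimal rates of aggregation. In *COLT*, 2003.

[Yatracos, 1985] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.

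## A Proof of Lemma 2

Fix $\psi$ and $\theta$, and let $\mathbf Z^+=\mathbf Z\cup\{I\}$. As in Eq. (1), $P_{\theta,g}(\mathbf z^+)=g(\mathbf x)\Gamma(\mathbf z^+)$ with $\Gamma$ independent of $g$.

**Two bottlenecks.** For $V\in\mathbf E$, take an optimal cut $(\mathbf L,\mathbf R)$ and put
$$\mathbf L_V=(\mathbf L\cap\mathbf B)\cup\big((\mathbf L\cup\mathbf R)\cap\mathbf X_0\big),\qquad \mathbf R_V=\mathbf R\cap\mathbf B .$$
Then $k(\mathbf L_V)k(\mathbf R_V)\le\kappa$. Let $N_V$ index the exogenous variables of the fragment that have a directed path to $V$ through $\mathbf B\setminus\mathbf L_V$. These include all that $V$ reads.

*(F1) The argument of $f_V$ is determined by $\mathbf u_{N_V}$ and the value of $\mathbf L_V$, whatever value $\mathbf X_0$ is given.* A directed path from $X_j\in\mathbf X_0$ through $\mathbf B$ to $V$ forms a trek with the one-vertex path $X_j$, so it meets $\mathbf L_V$. Tracing back from $V$ and stopping at $\mathbf L_V$, we therefore reach no other inputs than $\mathbf u_{N_V}$.

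*(F2) In the SCM $(\theta,g)$, if all exogenous variables outside $N_V$ are fixed, then $\mathbf Z^+$ takes at most $2k(\mathbf R_V)$ values.* A directed path from a member of $N_V$ to its first vertex in $\mathbf Z$ stays in $\mathbf B$. It is the right path of a trek whose left path avoids $\mathbf L$, so it meets $\mathbf R_V$. Thus the value of $\mathbf R_V$ determines $\mathbf Z$.

**Sampling the exogenous variables.** We use the multi-index telescoping of Haji-Ali *et al.* [2016]. Write $\bigcup_V N_V=\{1,\dots,q\}$, where $q\le2^m$. Independently for each $j$, draw an i.i.d. sequence of copies of $U_j$. Let $\mu_{j,r}$ be the empirical measure of the first $2^r$ copies. Put $\nu_{j,0}=\mu_{j,0}$ and $\nu_{j,r}=\mu_{j,r}-\mu_{j,r-1}$.

For $r\ge1$, the measure $\nu_{j,r}$ gives weight $2^{-r}$ to half of the copies and $-2^{-r}$ to the other half. So, for all $r\geq 0$, it has total absolute mass at most 1, and $\mathbb E(\int f\,d\nu_{j,r})^2\le2^{-r}\mathbb Ef(U_j)^2$. Applying this one coordinate at a time gives, for $r\in\mathbb N^q$ and $r(N)=\sum_{j\in N}r_j$,
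$$\mathbb E\Big(\int f\,d\bigotimes_{j\in N}\nu_{j,r_j}\Big)^2\le2^{-r(N)}\,\mathbb Ef(\mathbf U_N)^2.\tag{4}$$

Let $\Gamma(\cdot\mid\mathbf u)$ be $\Gamma$ computed with $U_1,\dots,U_q$ fixed at $\mathbf u$, and let $\Delta_r=\int\Gamma(\cdot\mid\mathbf u)\,d\bigotimes_j\nu_{j,r_j}$. Fix $g$, $V$, and the exogenous variables outside $N_V$. Apply (4) with $N=N_V$ to the indicator of each value of $\mathbf Z^+$. By (F2) and Cauchy–Schwarz, the expected absolute integrals sum to at most $(2k(\mathbf R_V)2^{-r(N_V)})^{1/2}$. The remaining variables are integrated against independent measures of absolute mass at most 1. Therefore
$$\sum_{\mathbf z^+}g\,\mathbb E|\Delta_r|\le2^{-e(r)/2},\qquad e(r):=\max_{V\in\mathbf E}\big(r(N_V)-\lceil\log_2 2k(\mathbf R_V)\rceil\big).$$

The sum of $\Delta_r$ over $\{0,\dots,R\}^q$ telescopes, and it tends to $\Gamma$ almost surely as $R\to\infty$. With $\ell=\lceil\log_22K\rceil$, at most $(s+\ell+1)^q$ indices have $e(r)\le s$. Let $\hat\Gamma=\sum_{e(r)\le t}\Delta_r$ and $\xi=\mathbb E|\hat\Gamma-\Gamma|$. For every $g$,
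$$\sum_{\mathbf z^+} g\,\xi\le\sum_{s>t}(s+\ell+1)^q2^{-s/2}\le C(t+\ell+1)^q2^{-t/2}.$$
This is at most $\delta/8$ for some $t$ with $2^t\le C\delta^{-2}\log^{2q}(K/\delta)$.

Take the pointwise median $\tilde\Gamma$ of $O(\log K)$ independent copies of $\hat\Gamma$. At each point, each copy is within $4\xi$ of $\Gamma$ with probability at least $3/4$. By Hoeffding's inequality and a union bound over at most $2K$ points, some realization has $|\tilde\Gamma-\Gamma|\le4\xi$ everywhere. For this realization, $\sup_g\sum g|\tilde\Gamma-\Gamma|\le\delta/2$.

**Counting.** For each copy, record the draws that are used, at most $2^{t+2}\kappa$ for each $j$. When $e(r)\le t$, the product grid of draws for $r$ has at most $2^{t+2}k(\mathbf R_V)$ projections on $N_V$. By (F1), computing $\hat\Gamma$ evaluates $f_V$ on at most $(t+\ell+1)^q2^{t+2}\kappa$ arguments. Record these arguments and the values of $f_V$ on them.

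Each recorded item takes $O(\log K)$ bits, so there are at most $e^b$ possible records. The record determines $\tilde\Gamma$, because all other mechanisms and all unsampled exogenous distributions are fixed throughout $\Theta$. Two fragments with the same record are thus within distance $\delta$. Keep one fragment for each record that occurs. ∎

## B The Upper Bound

**Proof of Lemma 3.** Since $\mathbf D\cap\mathbf X\subseteq\mathbf W$, each component making up $\mathbf D$ is also connected in $\mathcal G^*_{[\mathbf A]\underline{\mathbf X}}$. Hence $\mathbf E\subseteq\mathbf D\subseteq\mathbf B$.

The diagram of $(\theta,g)$ has edges from $\mathbf X$ into $\mathbf X_0$, but those leaving $\mathbf D$ start in $\mathbf W$. So Lemma 1 applies to $\mathbf D$ and to its complement, with $\mathbf S=\mathbf W$. The factor $Q[\mathbf D]$ depends only on $\theta$. The factor $Q[\mathbf D^c]$ depends only on $g$, because $\mathbf E\subseteq\mathbf D$. This gives
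$$P_{\theta,g}(\mathbf w)=\prod_{W_i\in\mathbf D}q_{\theta,i}(w_i\mid\mathbf w^{<i})\prod_{W_i\notin\mathbf D}e_{g,i}(w_i\mid\mathbf w^{<i}).\tag{5}$$
Moreover, $\mathbf D\setminus\mathbf W$ contains no variable of $\mathbf Z$, so the first product cancels in $P_{\theta,g}(\mathbf z\mid\mathbf w)$. This conditional thus has a version that does not depend on $\theta$.

Let $\psi_0(\mathbf w)$ be the conditional mean of $\phi$ under that version, with $g=h$. Let $S_i$ be the event $\{e_{h,i}>e_{h',i}\}$, and put
$$\psi_1(\mathbf w)=\sum_{W_i\notin\mathbf D}\big(1_{S_i}(\mathbf w)-e_{h,i}(S_i\mid\mathbf w^{<i})\big),\qquad\psi=\psi_0+\psi_1 .$$
Then $|\psi|\le m+1$. By (5), $\mathbb E_{\theta,h}\psi_1=0$ and
$$-\mathbb E_{\theta',h'}\psi_1=\sum_i\mathbb E_{\theta',h'}\mathrm{TV}(e_{h,i},e_{h',i})\ \ge\ \mathrm{TV}\big(P_{\theta',h'}(\mathbf W),P_{\theta',h}(\mathbf W)\big).$$
The inequality follows by exchanging the conditionals in (5) one at a time. Since $0\le\psi_0\le1$,
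$$\mathbb E_{\theta,h}\phi-\mathbb E_{\theta',h}\phi=\mathbb E_{\theta,h}\psi_0-\mathbb E_{\theta',h}\psi_0\le\mathbb E_{\theta,h}\psi_0-\mathbb E_{\theta',h'}\psi_0-\mathbb E_{\theta',h'}\psi_1,$$
which is (2). ∎

The next lemma is the argument of Even-Dar *et al.* [2009] for online decision processes.

**Lemma 5.** *Let $\rho(\mathbf x)$ be a product of conditional distributions of the variables in $\mathbf X\cap\mathbf B$ given their predecessors in $\mathbf X$. Write $\langle g,r\rangle=\sum_{\mathbf x}g\rho r$. There is a deterministic rule choosing a nuisance $h_t$ from $\rho,r_1,\dots,r_{t-1}$ such that, for all functions $r_t(\mathbf x)$ with $|r_t|\le R$ and every nuisance $g$,*
$$\sum_{t=1}^{\tau}\big(\langle g,r_t\rangle-\langle h_t,r_t\rangle\big)\le mR\sqrt{2\tau\ln K}.$$

*Proof.* Let $v_{t,j}(\mathbf x^{<j},x_j)$ be the mean of $r_t$ when the variables after $X_j$ are generated by $\rho$ and $h_t$. For each $X_j\in\mathbf X_0$ and each $\mathbf x^{<j}$, choose $h_{t,j}(\cdot\mid\mathbf x^{<j})$ by exponential weights with these gains. On every sequence of gains in $[-R,R]$, this has regret at most $R\sqrt{2\tau\ln K}$ [Cesa-Bianchi and Lugosi, 2006, Thm. 2.2]. Replacing the conditionals of $h_t$ by those of $g$, from first to last, gives
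$$\langle g,r_t\rangle-\langle h_t,r_t\rangle=\sum_{X_j\in\mathbf X_0}\mathbb E_{g\rho}\sum_{x_j}(g_j-h_{t,j})(x_j\mid\mathbf X^{<j})\,v_{t,j}(\mathbf X^{<j},x_j).$$
The distribution $g\rho$ does not depend on $t$, so we can sum over $t$ inside the expectation. ∎

**Proof of Lemma 4.** Fix a set $\Theta_\psi$ from Lemma 2 for every test, and write $\Theta_0$ for the one with $\psi=0$. Given $\theta,\theta'$, choose $\hat\theta,\hat\theta'\in\Theta_0$ within distance $\delta$ of them. Put
$$\phi=1\{\Gamma_{\hat\theta}>\Gamma_{\hat\theta'}\},\qquad\rho=(\rho_{\hat\theta}+\rho_{\hat\theta'})/2 .$$
By (1), $\phi$ attains the total variation distance between $P_{\hat\theta,g}(\mathbf Z)$ and $P_{\hat\theta',g}(\mathbf Z)$ for every $g$. Hence
$$\mathrm{TV}\big(P_{\theta,g}(\mathbf Z),P_{\theta',g}(\mathbf Z)\big)\le\mathbb E_{\theta,g}\phi-\mathbb E_{\theta',g}\phi+O(\delta).\tag{6}$$
By Lemma 1, $\rho_{\hat\theta}$ and $\rho_{\hat\theta'}$ have the form required in Lemma 5. So does $\rho$, whose conditionals are the posterior-weighted averages of theirs.

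For a fragment $\vartheta$ and a test $\psi$, let $a_{\vartheta,\psi}(\mathbf x)=\sum_{\mathbf b\setminus\mathbf x}Q_\vartheta[\mathbf B]\psi/\rho_\vartheta$, with $0/0=0$. Then $|a_{\vartheta,\psi}|\le m+1$ and $\mathbb E_{\vartheta,g}\psi=\sum_{\mathbf x}g\rho_\vartheta a_{\vartheta,\psi}$.

Run two copies of the rule in Lemma 5 for $\tau=\lceil\delta^{-2}\ln K\rceil$ rounds. When they propose $h_t$ and $h_t'$, set $\psi_t=\psi[\phi,h_t,h'_t]$. Choose $\theta_t,\theta'_t\in\Theta_{\psi_t}$ within $d_{\psi_t}$-distance $\delta$ of $\theta,\theta'$. Give the two copies the functions
$$r_t=\frac{\rho_{\hat\theta}\,(a_{\hat\theta,\phi}-a_{\theta_t,\psi_t})-\rho_{\hat\theta'}\,a_{\hat\theta',\phi}}{\rho},\qquad r'_t=\frac{\rho_{\hat\theta'}\,a_{\theta'_t,\psi_t}}{\rho},$$
which are bounded by $2(m+3)$. Define
$$J_t(g,g')=\mathbb E_{\theta,g}\phi-\mathbb E_{\theta',g}\phi-\mathbb E_{\theta,g}\psi_t+\mathbb E_{\theta',g'}\psi_t .$$

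For every $g$ we have $|\mathbb E_{\theta,g}\phi-\mathbb E_{\hat\theta,g}\phi|\le\delta$, $|\mathbb E_{\theta,g}\psi_t-\mathbb E_{\theta_t,g}\psi_t|=O(\delta)$, and $\sum g|\rho_{\theta_t}-\rho_{\hat\theta}|\le2\delta$. The same holds for the primed fragments. So, uniformly in $g$ and $g'$,
$$J_t(g,g')=\langle g,r_t\rangle+\langle g',r_t'\rangle+O(\delta).$$
Lemma 3 says that $J_t(h_t,h'_t)\le0$. Lemma 5 then gives $\frac1\tau\sum_tJ_t(g,g')\le O(\delta)$ for all $g,g'$. Together with (6), this is (3) for $\psi=\frac1\tau\sum_t\psi_t$.

This test is determined by the successive choices $\hat\theta,\hat\theta',\theta_1,\theta'_1,\dots,\theta_\tau,\theta'_\tau$. Given the earlier choices, each has at most $e^b$ possibilities. The set $\Psi$ of resulting tests therefore has $\ln|\Psi|\le(2\tau+2)b$. ∎

**Proof of Thm. 1, part 1 and the upper bound in part 2.** If $\mathbf E=\emptyset$, then $\Theta$ has one element and the query is known. Otherwise, let $(\theta,g)$ represent the target. Let $\Delta$ be the largest deviation of an empirical mean from its expectation over $\Psi$. Hoeffding's maximal inequality gives $\mathbb E\Delta\le C\sqrt{\ln(2|\Psi|)/n}$.

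The pair chosen by Alg. 1 satisfies $|\mathbb E_{\theta,g}\psi-\mathbb E_{\theta',g'}\psi|\le2\Delta+\delta$ for all $\psi\in\Psi$. By (3), the distributions $P_{\theta,g}(\mathbf Z)$ and $P_{\theta',g}(\mathbf Z)$ are within $2\Delta+O(\delta)$ in total variation. The output is a version of $P_{\theta',g}(\mathbf y\mid\mathbf x)$, so by the triangle inequality its loss is at most twice this distance. Take $\delta=c\epsilon$ and $n=\lceil C\epsilon^{-2}\ln(2|\Psi|)\rceil$.

Two positive targets that give the learner the same inputs are both approximated by its output for every $\epsilon$. Their queries therefore coincide, which proves transportability. ∎

## C The Lower Bounds

We need a key that is visible both at an exposed variable and in $\mathbf Z$, and a switch that the source cannot detect. The key comes from network coding [Ahlswede *et al.*, 2000], using the algebraic argument of Koetter and Médard [2003].

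**Lemma 6 (Key).** *Let $c_i=\lfloor\log_3(k_i/2)\rfloor$ and fix $V\in\mathbf A$. There is an SCM compatible with $\mathcal G^*$, with $V_i\in\mathbb F_3^{c_i}$, and a uniform $J\in\mathbb F_3^d$ with $3^d\ge\kappa(V)/6^{2m}$, such that $J$ is a function of the argument of $f_V$ and also a function of $\mathbf Z$.*

*Proof.* Form a network from a left copy of the directed part of $\mathcal G^*$, with edges reversed, and a right copy. Add an arc from the left $V_i$ to the right $V_j$ if $i=j$ or $V_i\leftrightarrow V_j$. Paths from the left $V$ to the right $\mathbf Z$ are exactly the treks. The left $V$ has infinite capacity. If the other vertices have capacities $\log k_i$, the minimum cut is $\log\kappa(V)$.

Use capacities $c_i$ instead. As $3^{c_i}>k_i/6$, the minimum cut $d$ satisfies the stated bound. An integral maximum flow gives $d$ treks that respect the capacities on each side. For each trek, introduce a uniform exogenous symbol in $\mathbb F_3$, read by the first vertices of its two paths. Let $J$ list these symbols.

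Let every variable be a linear function of its parents and of the symbols it reads. Add two linear decoders into $\mathbb F_3^d$, one reading the argument of $f_V$ and one reading $\mathbf Z$. The determinants of the two resulting maps from $J$ are polynomials in the coefficients. Each is nonzero, as routing along the left or the right paths shows. Each has degree at most one in every coefficient, since varying a coefficient changes the map by a multiple of a fixed matrix of rank at most one. Their product has individual degrees below 3, so it is nonzero at some point over $\mathbb F_3$. ∎

The switch perturbs the uniform distribution along bidirected trees, a device used by Evans [2018].

**Lemma 7 (Switch).** *Let $\mathbf X',\mathbf Y'$ be disjoint with $An(\mathbf X'\cup\mathbf Y')_{\mathcal G^*}=\mathbf A$. Let $V$ lie in an exposed c-component $\mathbf C$ that is connected to $\mathbf Y'$ in $\mathcal G^*_{[\mathbf A]\underline{\mathbf X'}}$. There are admissible pairs over $\pm1$-valued variables, indexed by $s\in[-1,1]$ and differing only in the mechanism of $V$, such that:*

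- *(a) $P_s(\mathbf v)$ and the marginal of $P^*_s$ on $\mathbf X'\cup(\mathbf V\setminus\mathbf A)$ do not depend on $s$;*
- *(b) $P_s^*=(1+s\lambda\chi_0)P^*_0>0$, where $|\chi_0|=1$ and $0<\lambda\le1/2$;*
- *(c) some product $\chi$ of variables in $\mathbf X'\cup\mathbf Y'$ has target mean $\alpha+\gamma s$, with $\gamma>0$.*

*Proof.* **A subgraph.** In $\mathcal G^*_{[\mathbf A]\underline{\mathbf X'}}$, draw each bidirected edge as a latent parent, and add a vertex $\dagger$ as a child of every member of $\mathbf Y'$. The sinks are $\mathbf X'$ and $\dagger$. A *fork* of a walk is a place where a backward step is followed by a forward step, and a *collider* is the reverse.

Among the walks from $\mathbf C$ to $\dagger$ with the fewest forks, let $\pi$ be a shortest one. Deleting consecutive steps never increases the number of forks. So $\pi$ is a path, and only its first vertex is in $\mathbf C$.

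Let $\mathbf N$ consist of $\mathbf C$, the colliders of $\pi$, and their descendants. No fork lies in $\mathbf N$. Otherwise, substituting the directed path that reaches it for the corresponding segment of $\pi$ would remove a fork. Form $\mathcal J$ from $\pi$ and the vertices of $\mathbf N$ by adding one outgoing edge at each non-sink of $\mathbf N$ that has none on $\pi$. In $\mathcal J$, forks have two children and no parents. Every other non-sink has exactly one child.

Call the vertices of $\mathcal J$ other than forks and $\dagger$ *active*. For active $u$, let $p_u$ be the product of its observed parents in $\mathcal J$. Partition the active vertices into blocks: $\mathbf S_0=\mathbf C$, and the classes $\mathbf S_1,\mathbf S_2,\dots$ of the others under the bidirected edges used by $\pi$. None of these edges touches $\mathbf C$. Put $\chi_j=\prod_{u\in\mathbf S_j}v_up_u$ and $\chi=\prod_j\chi_j$.

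Every observed vertex of $\mathcal J$ occurs in exactly two of the terms $v_up_u$, except for members of $\mathbf X'$ and parents of $\dagger$, which occur in one. So $\chi$ involves only $\mathbf X'\cup\mathbf Y'$.

Moreover, no product of distinct $\chi_j$'s that includes $\chi_0$ involves only $\mathbf X'$. To see this, note that consecutive active vertices of $\pi$ either share a block or are the only two whose terms contain some variable outside $\mathbf X'$. Such a product would thus include every active vertex of $\pi$. It would then contain the predecessor of $\dagger$, a member of $\mathbf Y'$, exactly once.

**Gadgets.** A *gadget* consists of a bidirected-connected set $\mathbf S$ and, for each $u\in\mathbf S$, a product $p_u$ of some of its parents and a small number $w_u$. Its *character* is $\prod v_up_u$ and its *weight* is $\prod w_u$. Place fresh uniform exogenous signs on the edges of a spanning tree of $\mathbf S$. The gadget's term at $u$ is $w_up_u$ times the signs incident to $u$.

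Let each variable have conditional mean equal to the sum of the terms installed at it. Call a gadget *live* if it is installed at all its members. Expand the product of the conditional probabilities and average over the signs. A summand survives only if each gadget is selected by all of its members or by none. The distribution is therefore
$$2^{-m}\sum_{\substack{\text{families of pairwise}\\ \text{disjoint live gadgets}}}\ \prod(\text{weight}\times\text{character}).\tag{7}$$

Use a gadget on each $\mathbf S_j$ with character $\chi_j$. Its weight is $\lambda$ for $j\ge1$ and $s\lambda$ for $j=0$, with the factor $s$ placed at $V$. Members of $\mathbf T$ install these gadgets only in the target, and other variables install them in both domains. Then
$$P_s^*=2^{-m}(1+s\lambda\chi_0)\prod_{j\ge1}(1+\lambda\chi_j).$$
This gives (b). The two properties of the characters give (c) and the target half of (a). If $\mathbf C$ meets $\mathbf T$, the gadget on $\mathbf S_0$ is not live in the source, and the rest of (a) follows.

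**Hedges.** Otherwise, take $\mathbf F$ from Def. 2. It meets $\mathbf T$, for if not it would be a bidirected-connected subset of $\mathcal G^*_{[\mathbf A]}$ larger than $\mathbf C$. Let $\Lambda$ index the blocks $\mathbf S_j$, $j\ge1$, that avoid $\mathbf T$ and meet $\mathbf F$.

For each $\Lambda'\subseteq\Lambda$, add a gadget in $\mathcal G$ on $\mathbf F\cup\bigcup_{j\in\Lambda'}\mathbf S_j$, with character $\chi_0\prod_{j\in\Lambda'}\chi_j$ and weight $-s\lambda^{1+|\Lambda'|}$. Place the factor $-s$ at $V$. This character is attainable: each member outside $\mathbf C$ and the chosen blocks has a child in $\mathbf F$, and can be cancelled by inserting it in that child's product.

Members of $\mathbf T$ install the new gadgets only in the source, so the target is unchanged. In the source, each new gadget meets $\mathbf S_0$, every block in $\Lambda$, and every other new gadget. It meets no other live block. The part of (7) that depends on $s$ is therefore a multiple of
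$$s\lambda\chi_0\prod_{j\in\Lambda}(1+\lambda\chi_j)-\sum_{\Lambda'\subseteq\Lambda}s\lambda^{1+|\Lambda'|}\chi_0\prod_{j\in\Lambda'}\chi_j=0 .$$

In both cases, split each power of $\lambda$ into equal factors among the members of its gadget. For small $\lambda$, all conditional means then lie in $[-\frac12,\frac12]$, so the models are well defined and positive. ∎

**Proof of the lower bound in Thm. 1, part 2.** Choose $V\in\mathbf E$ with $\kappa(V)=\kappa$. Let each variable carry a payload in $\mathbb F_3^{c_i}$ and a sign. To do so, map its domain onto the set of such pairs and draw its value uniformly from the appropriate preimage.

Payloads follow Lemma 6, except that members of $\mathbf T$ have uniform payloads in the source. To ensure positivity, each payload is independently replaced by a uniform one with probability $\eta>0$. Signs follow Lemma 7 for $(\mathbf X,\mathbf Y)$, using separate exogenous variables. The variable $V$ decodes a key $J$ and uses $s=\beta\omega_J$. Here $\omega\in\{\pm1\}^{3^d}$ is unknown and $\beta=64\epsilon/\gamma$, which is at most 1 for $\epsilon\le\epsilon_0$.

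Given the randomness of the payloads, the signs follow Lemma 7 with a fixed $s$. So $P(\mathbf v)$, the plan, and $P^*(\mathbf x)$ do not depend on $\omega$. A learner with expected loss at most $\epsilon$ thus yields an estimate $\hat P=P^*(\mathbf x)\hat p$ of $P^*(\mathbf z)$ with expected total variation error at most $\epsilon$.

The target is within $m\eta$ of its version with $\eta=0$. Applied to that version, the same estimator has expected error at most $\epsilon+(n+1)m\eta$, which is at most $2\epsilon$ for small $\eta$. In that version $J$ is a function of $\mathbf Z$, and
$$\mathbb E^*\big[(\chi-\alpha)1\{J=j\}\big]=\gamma\beta\omega_j/3^d .$$
Estimate $\omega_j$ by the sign of this mean under $\hat P$. Since $|\chi-\alpha|\le2$, the errors in these means sum to at most four times the total variation error. The expected fraction of wrong signs is thus at most $8\epsilon/(\gamma\beta)=1/8$.

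On the other hand, by (b), flipping one $\omega_j$ changes the distribution of a complete sample by a Kullback–Leibler divergence of at most $2\beta^2/3^d$. Suppose $n\le3^d/(4\beta^2)$. By Pinsker's inequality, the two distributions of the data are within $1/2$ in total variation. For uniform $\omega$, each sign is then wrong with probability at least $1/4$, a contradiction. Hence $n>3^d/(4\beta^2)\ge c\kappa/\epsilon^2$. ∎

**Proof of Thm. 1, part 3.** Some $V\in\mathbf E$ is connected to $\mathbf Z\setminus\mathbf W$ in $\mathcal G^*_{[\mathbf A]\underline{\mathbf W}}$. Let each variable carry three signs, which is possible since $k_i\ge8$.

The first signs follow Lemma 7 for $(\mathbf X,\mathbf Y)$, with parameter $s_1$. The second signs independently follow Lemma 7 for $(\mathbf W\cap\mathbf A,\ \mathbf Z\setminus\mathbf W)$, with parameter $s_2$. Let $\mathbf S\subseteq\mathbf Z\cup(\mathbf W\cap\mathbf A)$ be the variables in the product given by (c) for the second signs.

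The third signs carry this product to $\mathbf Z$. Each member of $\mathbf A\setminus\mathbf Z$ selects a child in $\mathcal G^*_{[\mathbf A]}$. The third sign of $u\in\mathbf A$ is the product of

- the third signs of the variables that selected $u$,
- its own second sign, if $u\in\mathbf S\setminus\mathbf Z$, and
- an independent sign with mean $1/2$.

Third signs are uniform outside $\mathbf A$, and for members of $\mathbf T$ in the source. In the target, they are randomized functions of second signs in $\mathbf W$. The product of the third signs in $\mathbf Z$ and the second signs in $\mathbf S\cap\mathbf Z$ has mean $\alpha_2+\gamma_2s_2$ for some $\gamma_2>0$. Call it $\chi^{(2)}$, and let $\chi^{(1)},\alpha_1,\gamma_1$ be given by (c) for the first signs.

For $\omega=\pm1$, let $V$ privately draw a uniform sign $s_1$ and use $s_2=\omega s_1$. The source depends on neither parameter. The target distribution of $\mathbf W$ depends only on $s_1$, and that of $\mathbf X$ only on $s_2$. Each parameter is marginally uniform, so $P(\mathbf v)$, the plan, $P^*(\mathbf w)$, and $P^*(\mathbf x)$ are the same for both values of $\omega$. However,
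$$\mathbb E^*\big[(\chi^{(1)}-\alpha_1)(\chi^{(2)}-\alpha_2)\big]=\gamma_1\gamma_2\,\omega .$$
The two positive targets thus have queries that differ, in the loss of Def. 4, by at least a constant depending only on $m$. No number of samples of $\mathbf W$ distinguishes them. ∎
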